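# SAMPLING AND STOPPING: AN O(log k)-APPROXIMATION FOR ROOTED k-STAGE STOCHASTIC STEINER TREE IN THE BLACK-BOX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rooted Steiner tree problem with $k$ stages of recourse. The terminals may be arbitrarily correlated, and information about them arrives stage by stage. In each stage all edge prices rise by a common factor, and the algorithm sees the distribution only through a conditional sampling oracle. Gupta, Pál, Ravi, and Sinha gave a $2k$-approximation and asked whether the linear loss in $k$ can be avoided. We give a randomized $O(\log k)$-approximation. When the inflation factors are fixed in advance, its expected running time is polynomial in the number of vertices, in $k$, and in the product of the factors, so $k$ need not be constant. The same ratio holds for random, correlated inflation factors with known upper bounds. In that case the expected time is polynomial in the number of vertices, in $2^k$, and in the product of the bounds.

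**Key words.** multistage stochastic optimization, Steiner tree, approximation algorithms, sampling, optimal stopping

**AMS subject classifications.** 68W25, 90C15, 90C27

## 1. Introduction

A network planner who waits learns more about the demand but pays more for each link. With only two opportunities to buy, this trade-off costs just a constant factor in approximability. With many opportunities, the question is whether an algorithm must lose a further constant at each one.

The boosted sampling algorithm of Gupta, Pál, Ravi, and Sinha [5] does incur this loss. At every stage it simulates several futures and connects all the terminals it sees. Each stage costs at most twice the optimum, which gives ratio $2k$. The loss appears even on a single unit edge. Let prices double at every stage up to a final price $\Lambda$, and let the edge be needed with probability $1/(k\Lambda)$, with no advance information. Waiting costs $1/k$, whereas boosted sampling spends $\Theta(1/k)$ in every stage. The paper [5] closes by asking for $o(k)$-approximation algorithms.

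We answer this question for the rooted Steiner tree problem, the problem for which [5] establishes its multistage guarantee. We use the same oracle, and our running time is likewise polynomial in the total inflation. Some such dependence is necessary even with two stages [5]. We also handle inflation that is correlated with the scenario, a multistage extension left open in [5, section 4.3]. Table 1.1 compares the guarantees.

**Table 1.1.** *Rooted $k$-stage Steiner tree in the black-box model, with inflation uniform across edges. Here $n$ is the number of vertices and $\Lambda$ is the product of the inflation factors, or of their upper bounds. Our running times are in expectation.*

| Source | Inflation | Ratio | Time |
|---|---|---|---|
| [5] | fixed | $2k$ | $\mathrm{poly}(n,k,\Lambda)$ |
| This paper | fixed | $O(\log k)$ | $\mathrm{poly}(n,k,\Lambda)$ |
| This paper | random, correlated | $O(\log k)$ | $\mathrm{poly}(n,2^k,\Lambda)$ |

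The algorithm asks only one-dimensional questions about the future. For each ball in the metric, it compares buying one unit of length for that ball now with deciding later. It then connects the ball with probability proportional to the loss from waiting. The answers form a family of polymatroids, which lets us charge purchases from many stages to a single optimal solution. They can also be estimated from samples with no accumulation of bias across stages.

Section 2 defines the model and states the main theorem. Section 3 introduces the stopping values. Sections 4 and 5 present and analyze the algorithm, assuming these values are known, and section 6 computes them from samples. We make no attempt to optimize constants.

### 1.1. Literature review

The closest results are the $2k$-approximation of [5] and the $O(k)$-approximation of Hayrapetyan, Swamy, and Tardos [6]. We know of no published guarantee for general metrics that is sublinear in $k$ and independent of $n$. Tree embeddings [3] reduce the problem to single edges at a loss of $O(\log n)$. For Steiner forest, Gupta and Kumar [4] obtain ratio $2^{O(k)}$.

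Swamy and Shmoys [12] solve multistage covering linear programs by sampling. Byrka and Srinivasan [1] round them with a loss independent of $k$ for set cover and vertex cover. These algorithms run in polynomial time for fixed $k$.

Several of our ingredients have precedents. The radii and packing in section 4 follow Mettu and Plaxton [9]. Buying with probability proportional to a forgone saving is familiar from Meyerson [10]. We use standard facts about polymatroids [2].

Section 6 uses a Bernoulli factory [8]. Efficient factories for smooth functions are due to Holtz, Nazarov, and Peres [7]. To track the dependence on the inflation, we give a short construction based on randomized telescoping [11]. Nested unbiased estimators for stopping problems appear in [13, 14].

## 2. Model description

### 2.1. The $k$-stage problem

We are given a metric $(V,d)$ on $n$ vertices and a root vertex $o$. For an edge set $F$, let $d(F)$ be its length. We write $B(u,x)$ for the closed ball of radius $x$ around $u$.

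Information is described by a finite *scenario tree* of arbitrary size with $k\ge2$ levels. A node is a history of signals that has positive probability. Each leaf $\ell$ is at level $k$ and carries a terminal set $S_\ell\subseteq V$. We write $m\preceq t$ if $m$ is $t$ or a descendant of $t$. We say that $m$ is *below* $t$, and $t$ is *above* $m$, if $m\prec t$. Let $L(t)$ be the set of leaves $\ell\preceq t$.

The price of a unit of length is $1$ in the first stage. On entering stage $i$ it is multiplied by a factor in $[1,\sigma_i]$, where $\sigma_i$ is known. The factor may depend on the node entered. Inflation is *fixed* if the factor always equals $\sigma_i$. Put
$$\Lambda=\prod_{i=2}^k\sigma_i,\qquad w(t)=\Pr[t]\cdot\mathrm{price}(t).$$

A policy buys an edge set $F_t$ at each node $t$. For every leaf $\ell$, the edges bought on the way to $\ell$ must connect $S_\ell$ to $o$. The expected cost of the policy is $\sum_t w(t)d(F_t)$, and $\mathsf{OPT}$ denotes its minimum. The optimal policy may hold a disconnected network at intermediate stages.

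### 2.2. Sampling model

Given a node, the oracle returns a child drawn from the conditional distribution, together with its price and, if it is a leaf, its terminals. Running time counts oracle calls, arithmetic operations, and uniform random draws.

**Theorem 2.1 (main theorem).** *Rooted $k$-stage stochastic Steiner tree has a randomized algorithm that is always feasible, has expected cost $O(\log k)\cdot\mathsf{OPT}$, and runs in expected time $\mathrm{poly}(n,2^k,\Lambda)$. With fixed inflation, the ratio is $O(\log\min\{k,\,2+\log_2\Lambda\})$ and the expected time is $\mathrm{poly}(n,k,\Lambda)$.*

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. Stopping values

Suppose a unit edge is needed exactly at the leaves in a set $X$. Its optimal cost in the subtree of $t$ is the smaller of $w(t)$ and the sum of its optimal costs at the children. We smooth this minimum using
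$$\varphi(x)=\begin{cases}x,&0\le x\le1,\\ x-(x-1)^3+\tfrac12(x-1)^4,&1\le x\le2,\\ 3/2,&x\ge2.\end{cases}$$
This function is concave and nondecreasing, and $\varphi''$ is bounded and Lipschitz.

**Definition 3.1 (value, loss, and hazard).** *For a leaf $\ell$, let $f_\ell(X)=\lambda_\ell(X)=w(\ell)\mathbf 1[\ell\in X]$. For any other node $t$, let*
$$g_t(X)=\sum_{j\text{ child of }t}f_j(X),\qquad f_t(X)=w(t)\,\varphi\!\left(\frac{g_t(X)}{w(t)}\right),\qquad \lambda_t(X)=g_t(X)-f_t(X).$$
*We call $f_t$ the* value, *$\lambda_t$ the* loss, *and $h_t=\min\{1,2\lambda_t/w(t)\}$ the* hazard.

For a vertex set $B$, let $X(B)=\{\ell:S_\ell\cap B\ne\emptyset\}$. We abbreviate $f_t(X(B))$ to $f_t(B)$, and likewise for $g_t,\lambda_t,h_t$.

By induction, $f_t$ is monotone and submodular. The loss and hazard are monotone because $x-\varphi(x)$ is nondecreasing. Moreover,
$$f_t(X)\le2w(t),\qquad\text{and}\qquad \lambda_t(X)>0\ \Longrightarrow\ f_t(X)\ge w(t).\tag{3.1}$$

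A *$t$-flow* is a vector $\mu\ge0$ on $L(t)$ with $\mu(X)\le f_t(X)$ for all $X\subseteq L(t)$. We write $|\mu|$ for its total mass. For $m\preceq t$, its restriction to $L(m)$ is an $m$-flow, so $\mu(L(m))\le2w(m)$. Every set $X$ supports a $t$-flow of mass $f_t(X)$ [2].

An antichain of nodes *covers* the leaves at or below its members.

**Lemma 3.2 (cuts).** *Some antichain $\mathcal C$ in the subtree of $t$ covers $X\cap L(t)$ and has $w(\mathcal C)\le f_t(X)$. Every antichain in that subtree covering $X\cap L(t)$ satisfies $f_t(X)\le2w(\mathcal C)$.*

*Proof.* If $f_t(X)\ge w(t)$, take $\{t\}$. Otherwise, either $t$ is a leaf outside $X$ and we take $\emptyset$, or $f_t(X)=g_t(X)$ and we take the union of the children's antichains. The second statement follows inductively from $f_t\le\min\{2w(t),g_t\}$. ∎

The next lemma says that a loss creates spare capacity in the children, whatever flow is already present.

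**Lemma 3.3 (augmentation).** *Let $\mu$ be a $t$-flow, and let $0\le a\le\lambda_t(X)$. There is a vector $\nu\ge0$ of mass $a$ on $X\cap L(t)$ such that $\mu+\nu$ restricts to a $j$-flow for every child $j$ of $t$.*

*Proof.* This is immediate at a leaf. Otherwise, choose a maximal $\nu$ on $X\cap L(t)$ satisfying the children's constraints. Every leaf of $X\cap L(j)$ lies in a tight set for $f_j$, and unions of tight sets are tight by submodularity. Hence some $Y$ with $X\cap L(t)\subseteq Y\subseteq L(t)$ has $(\mu+\nu)(Y)=g_t(Y)$. Then
$$|\nu|=g_t(Y)-\mu(Y)\ge\lambda_t(Y)\ge\lambda_t(X),$$
and we scale $\nu$ down. ∎

## 4. The algorithm

Fix $\varepsilon=10^{-8}$, $\delta=1000\varepsilon$, and any $\gamma\in[1/32,1/16]$. The algorithm maintains the set $A$ of vertices connected to $o$, initially $\{o\}$. It also marks some vertices as *armed*, initially none.

Let $s_t(u)$ and $s_t^+(u)$ be the distance from $u$ to $A$ before and after node $t$. The *test ball* $T_t(u)$ is the set of vertices at distance less than $\varepsilon s_t(u)$ from $u$. It is empty if $u\in A$.

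> **Algorithm Test-and-Refine (node $t$).**
>
> 1. *(Seeds)* Draw $U_t$ uniformly from $[0,1)$. A vertex $u$ is a *primary seed* if $U_t<h_t(T_t(u))$. It is a *seed* if it is a primary seed, or if it is armed and $f_t(T_t(u))\ge\gamma w(t)$.
> 2. *(Representatives)* Let $\rho(u)$ be the least $x$ with $f_t(B(u,x))\ge\gamma^2w(t)$, or $\infty$ if there is none. Scan the vertices with finite $\rho$ in nondecreasing order of $\rho$. If a previously kept vertex is within distance $40\rho(u)$ of $u$, call it $u^*$. Otherwise keep $u$ and set $u^*=u$.
> 3. *(Centers)* Let $K$ consist of the representatives of the seeds, in any order, and set $b(v)=s_t(v)$ for $v\in K$. Members of $K$ are *centers*. The *zone* is the vertex set $Z_t=\bigcup_{v\in K}B(v,\delta b(v))$, updated as $K$ grows.
> 4. *(Refinement)* While some $u\in Z_t$ has $\rho(u)<\varepsilon\,d(u,A\cup K)$, set $b(u^*)=d(u^*,A\cup K)$ and append $u^*$ to $K$.
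> 5. *(Purchase)* Buy a minimum spanning tree $F_t$ of $A\cup K$ with $A$ contracted. Add $K$ to $A$.
> 6. *(Arming)* Toss one fair coin. On heads, arm all of $Z_t$. On tails, disarm all of $Z_t$.

**Fig. 4.1.** *One stage of the algorithm.*

Step 2 ensures that $d(u,u^*)\le40\rho(u)$ and $\rho(u^*)\le\rho(u)$. Distinct centers $v,v'$ are more than $40\max\{\rho(v),\rho(v')\}$ apart.

**Lemma 4.1.** *The algorithm terminates and is feasible. At every node $t$ the following hold.*

(a) *A seed $u$ has $s_t^+(u)\le40\varepsilon s_t(u)$, and every vertex within distance $900\varepsilon s_t(u)$ of it lies in $Z_t$.*

(b) *A center $v$ has $\rho(v)\le2\varepsilon b(v)$ and $b(v)\le s_t(v)$. Some seed $u$ satisfies $d(u,v)+\delta b(v)\le2\delta s_t(u)$.*

(c) *If $q\in Z_t$, then $s_t^+(q)\le3\delta s_t(q)$, and $B(q,3\delta s_t(q))$ contains the test ball of a seed. Also, $\sum_j f_j(T_j(q))\le\gamma^2w(t)$, where $j$ ranges over the children of $t$.*

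*Proof.* By (3.1), every seed has $f_t(T_t(u))\ge\gamma w(t)$. Hence $\rho(u)<\varepsilon s_t(u)$ and $d(u,u^*)\le40\varepsilon s_t(u)$. This gives (a), and it gives the first sentence of (b) for the centers of step 3. The same calculation with $d(u,A\cup K)$ in place of $s_t(u)$ handles step 4. It also shows that each iteration adds a new vertex, so the loop ends.

Suppose $v$ is appended because of a vertex in $B(v_0,\delta b(v_0))$. That vertex is within $\delta b(v_0)$ of $A\cup K$, so
$$b(v)\le d(v,v_0)\le1.01\,\delta b(v_0).$$
Following these links back to the representative of a seed and summing the geometric series completes (b).

The first two assertions of (c) follow from (a) and (b). When step 4 ends, we have $\rho(q)\ge\varepsilon s_t^+(q)$. The new test ball of $q$ therefore has $f_t$-value below $\gamma^2w(t)$, and its $g_t$-value is the same by (3.1).

At a leaf, every unconnected terminal $a$ has hazard $1$ and $\rho(a)=0$. It is thus a seed and its own representative, and it gets connected. ∎

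Let $\mathsf{ALG}=\mathbf E\sum_tw(t)d(F_t)$.

**Theorem 4.2.** *With exact stopping values, $\mathsf{ALG}=O(\log k)\cdot\mathsf{OPT}$.*

## 5. Analysis of Test-and-Refine

We run the algorithm on the whole scenario tree, with independent random choices at different nodes. The *history through $t$* consists of the choices at $t$ and above.

We charge purchases to pieces of the optimal solution. A charge is easy to bound if the optimum bought the piece no later than we make our purchase (sections 5.1 and 5.2). For the other charges, we first reduce the cost to that of a separated set of primary seeds (section 5.3). If enough loss follows such a seed, Lemma 3.3 pays for it (section 5.4). The remaining seeds are rare enough to be charged to a small fraction of the algorithm's own cost (section 5.5).

### 5.1. Decay at a fixed vertex

For a vertex $q$, put $z_t(q)=f_t(T_t(q))$. In this subsection $q$ is fixed. We write $z_t$ for $z_t(q)$, and $z_t^+$ for the sum of $z_j$ over the children $j$ of $t$. Test balls shrink along a path, so $z_t^+\le g_t(T_t(q))$ at internal nodes.

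A random antichain is *adapted* if the history through each node determines whether that node belongs to it.

**Lemma 5.1.** *Let $\mathcal A$ be an adapted antichain in the subtree of $t$. Conditional on the choices above $t$, we have $\mathbf E\sum_{m\in\mathcal A}z_m\le2z_t$.*

*Proof.* The claim is clear at a leaf. By induction, it suffices to show that $\mathbf E\max\{z_t,2z_t^+\}\le2z_t$ at an internal node.

Let $\lambda$ and $h$ be the loss and hazard of $T_t(q)$. If $\lambda=0$, then $z_t^+\le z_t$. Otherwise $z_t\ge w(t)$. With probability $h$, the vertex $q$ is a primary seed, and then $2z_t^+\le z_t$ by Lemma 4.1. The expectation is therefore at most
$$hz_t+2(1-h)(z_t+\lambda).$$
This is at most $2z_t$, since either $h=1$ or $hz_t\ge hw(t)=2\lambda$. ∎

**Lemma 5.2 (decay).** *For every node $t_0$ and vertex $q$,*
$$\mathbf E\sum_{t\preceq t_0}z_t(q)\,\mathbf 1[q\in Z_t]\le32\,w(t_0).$$

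*Proof.* Call $t$ a *renewal* if $q\in Z_t$ and the coin at $t$ is heads. Condition on the history through a renewal $t$. Let $\mathcal E$ be the antichain of highest nodes $m\prec t$ with $q\in Z_m$. We claim that
$$\mathbf E\sum_{m\in\mathcal E}z_m^+\le4\gamma z_t.\tag{5.1}$$

Let $\mathcal C$ be the antichain of Lemma 3.2 for $X(T_t(q))$, so that $w(\mathcal C)\le z_t$. We split $\mathcal E$ into two parts.

First consider $m\in\mathcal E$ with no member of $\mathcal C$ above it. By two applications of Lemma 4.1(c), the test ball of some seed of $m$ lies in $B(q,9\delta^2s_t(q))\subseteq T_t(q)$. Let $\mathcal C_m$ be the part of $\mathcal C$ in the subtree of $m$. Then
$$\gamma w(m)\le f_m(T_t(q))\le2w(\mathcal C_m).$$
Hence $z_m^+\le\gamma^2w(m)\le2\gamma w(\mathcal C_m)$. These nodes contribute at most $2\gamma z_t$ in total.

Every other member of $\mathcal E$ lies below some $j\in\mathcal C$ that has no member of $\mathcal E$ at or above it. For such a $j$ we have $z_j^+\le\gamma w(j)$. If $j=t$, this is Lemma 4.1(c). Otherwise $q$ is still armed at $j$ but is not a seed, so $z_j<\gamma w(j)$, and $z_j^+\le z_j$ by (3.1). The children of the nodes in $\mathcal E$ form an adapted antichain. Lemma 5.1, applied at each child of $j$, bounds the expected contribution below $j$ by $2\gamma w(j)$. This proves (5.1).

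Let $R_i$ be the expected sum of $z_t$ over the $i$th renewals on paths starting at $t_0$. Lemma 5.1 gives $R_1,R_2\le4w(t_0)$. The second renewal after $t$ lies below $\mathcal E$. So (5.1) and Lemma 5.1 give $R_{i+2}\le8\gamma R_i\le R_i/2$, and $\sum_iR_i\le16w(t_0)$. Finally, the coin at $t$ is independent of $z_t\mathbf 1[q\in Z_t]$, so the sum in the lemma is twice this amount. ∎

### 5.2. Charging the optimal solution

Replace every edge $uv$ by a segment of length $d(u,v)$, and extend $d$ and $s_t$ to the resulting space by shortest paths. For a point $p$, let $\bar p$ be a nearest vertex. Note that $d(a,\bar p)\le2d(a,p)$ for every vertex $a$.

Fix an optimal policy. Let $\Omega$ be the disjoint union of the segments it buys, with one copy for each purchase. For $p\in\Omega$, let $\mathrm{own}(p)$ be the node that buys it. Distances between points of $\Omega$ refer to their positions in the space above. We have
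$$\mathsf{OPT}=\int_\Omega w(\mathrm{own}(p))\,dp.$$

For each leaf $\ell$ and terminal $a\in S_\ell$, fix a simple path from $a$ to $o$ among the segments bought on the way to $\ell$. Let $\psi$ be a $1$-Lipschitz function with $\psi(a)=0$ and $\psi(o)\ge\beta$. Send each $x\in[0,\beta]$ to the first point of the path at which $\psi=x$. We call the image $\theta$ of Lebesgue measure a *trace* of mass $\beta$.

For any set $Q$, the mass $\theta(Q)$ is at most the measure of $\psi(Q)$. Thus $\theta$ has density at most $1$, satisfies $\theta(Q)\le\operatorname{diam}Q$, and gives no mass to a set on which $\psi$ is constant. A trace is *plain* if $\psi=d(a,\cdot)$.

A node $t$ issues a *charge* by taking a weighted sum of traces for leaves in $L(t)$. The charge at $p$ is *upward* if $t\preceq\mathrm{own}(p)$. Otherwise $\mathrm{own}(p)\prec t$, and the charge is *downward*. Applying Lemma 5.2 with $t_0=\mathrm{own}(p)$ and $q=\bar p$ gives the following.

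**Corollary 5.3.** *Suppose that the charge issued by each node $t$ has density at most $c_0\,z_t(\bar p)\mathbf 1[\bar p\in Z_t]$ at every $p$. Then the expected total upward charge is at most $32c_0\,\mathsf{OPT}$.*

### 5.3. From purchases to tokens

At each node $t$, choose a maximal set of primary seeds such that distinct members satisfy
$$d(v,v')>400\varepsilon\,(s_t(v)+s_t(v')).$$
Each chosen seed defines a *token* $\alpha$, with node $t_\alpha=t$, vertex $v_\alpha=v$, and radius $r_\alpha=\varepsilon s_t(v)$. The choice is made using only the history through $t$. Put
$$P=\sum_\alpha w(t_\alpha)\,r_\alpha.$$

A seed $u$ of a node $m$ is *near* a point $p$ if $d(p,u)\le3\delta s_m(u)$. A node $t$ *clears* $p$ if its coin is tails and one of its centers satisfies $d(p,v)\le4\varepsilon b(v)$. By Lemma 4.1(b), a node that clears $p$ has a seed near $p$.

**Lemma 5.4.** *Suppose $t$ clears $p$, and let $m$ be a highest node below $t$ with a seed $u$ near $p$. Then $u$ is primary, and some token $\alpha$ of $m$ has $d(p,v_\alpha)\le4000r_\alpha$.*

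*Proof.* Let $v$ be the center through which $t$ clears $p$. We have $d(p,u)\le4\delta s_m(p)\le16\delta\varepsilon b(v)$. So $u\in Z_t$, and $u$ was disarmed at $t$.

If $u$ is not primary, it was armed again at some node $j$ with $m\prec j\prec t$. Then some seed $u'$ of $j$ satisfies $d(u,u')\le2\delta s_j(u')$ and $s_m(u)\le3\delta s_j(u')$. Thus $d(p,u')\le(2\delta+9\delta^2)s_j(u')$, so $u'$ is near $p$. This contradicts the choice of $m$.

By maximality, some token satisfies $d(u,v_\alpha)\le400(\varepsilon s_m(u)+r_\alpha)$. This implies $\varepsilon s_m(u)\le1.01r_\alpha$, and the distance bound follows. ∎

**Lemma 5.5.** $\mathsf{ALG}\le C(\mathsf{OPT}+\mathbf E P)$.

*Proof.* We split each purchase among its centers and turn the shares into charges.

*Cost shares.* Fix a node $t$. For a center $v$, let $c(v)$ be the least $y$ such that $v$ can reach $A$ or an earlier center by hops of length at most $y$ within $A\cup K$. In the graph of such hops, with $A$ contracted, each component avoiding $A$ has exactly one center with $c(v)>y$. The component of $A$ has none. Integrating over $y$ gives $\sum_vc(v)=d(F_t)$, and also
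$$\mathrm{MST}(K')\ge\sum_{v\in K'}c(v)-\max_{v\in K'}c(v)\qquad\text{for nonempty }K'\subseteq K.\tag{5.2}$$
In particular, $d(v,v')\ge\min\{c(v),c(v')\}$ for distinct centers. The separation of centers and Lemma 4.1(b) give $40\rho(v)\le c(v)\le b(v)$.

*The charge of a center.* Put $\beta=\varepsilon c(v)/3$, and take a $t$-flow $\mu_v$ of mass $\gamma^2w(t)$ on $X(B(v,\rho(v)))$. For each leaf in its support, choose a terminal $a\in B(v,\rho(v))$. Let $\psi$ be the distance from $a$ after each ball $B(v',c(v')/10)$, for $v'\in K$ with $c(v')\le\beta$, has been contracted to a point.

We claim that $\psi(p)\ge3\beta/5$ whenever $d(a,p)\ge\beta$. A shortest contracted route to $p$ visits a sequence of distinct balls. Let $S$ be the sum of the shares of their centers. Then $\beta\le\psi(p)+S/5$. Joining the centers in order and using (5.2) gives $S-\beta\le\psi(p)+S/5$. The two inequalities imply the claim.

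Since $d(a,o)\ge\beta$, there is a $\psi$-trace of mass $\beta/2$, and it stays within distance $\beta$ of $a$. We weight these traces by $\mu_v$. The resulting charge has mass $\gamma^2\varepsilon w(t)c(v)/6$ and is carried by
$$J_v=B(v,\rho(v)+\beta)\setminus\bigcup_{c(v')\le\beta}B(v',c(v')/10).$$
Every point of $J_v$ is within $\min\{c(v)/20,\,3\varepsilon b(v)\}$ of $v$.

*Bounded overlap.* For any set $Q$, at most ten centers of $t$ satisfy both $J_v\cap Q\ne\emptyset$ and $\operatorname{diam}Q\le c(v)/20$. Indeed, each of them has $Q\subseteq B(v,c(v)/10)$. By the definition of $J_v$, their shares are then within a factor $3/\varepsilon$ of one another. On the other hand, any two of them satisfy
$$\min\{c(v),c(v')\}\le d(v,v')\le(c(v)+c(v'))/10,$$
so their shares differ by a factor of at least $9$.

*Accounting.* Keep only the charges of nodes whose coin is tails. Their expected mass is $\gamma^2\varepsilon\,\mathsf{ALG}/12$, and each of these nodes clears every point it charges.

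If the trace from $a$ charges $p$, then $\bar p\in Z_t$ and $d(a,\bar p)\le2\beta<\varepsilon s_t(\bar p)$. The leaves charging $p$ therefore lie in $X(T_t(\bar p))$, and the density is at most $10z_t(\bar p)$. By Corollary 5.3, the expected upward charge is at most $C\,\mathsf{OPT}$.

Now consider charge issued by $t$ at $p$ for the leaf $\ell$. If some node below $t$ on the path to $\ell$ has a seed near $p$, assign this charge to the token given by Lemma 5.4.

For a given $p$, at most one node issues unassigned downward charge at $p$, since the lower of two such nodes would have a seed near $p$. Only leaves in $L(\mathrm{own}(p))$ charge $p$, so this charge has density at most $20w(\mathrm{own}(p))$. Its total is at most $20\,\mathsf{OPT}$.

Finally, fix a token $\alpha$ of a node $m$, and let $Q=B(v_\alpha,4000r_\alpha)$. If charge at $p\in J_v$ is assigned to $\alpha$, then
$$\operatorname{diam}Q\le8\delta s_m(v_\alpha)\le9\delta s_m(p)\le9\delta\,d(p,v).$$
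So the node issuing that charge clears all of $Q$. Only one node can therefore assign charge to $\alpha$: the lower of two would have a seed near the points charged by the higher. By bounded overlap, at most ten centers are involved. Each contributes at most $\mu_v(L(m))\operatorname{diam}Q\le16000\,w(m)r_\alpha$. The assigned charge is at most $CP$. ∎

### 5.4. Good tokens

We say that a token $\alpha'$ *precedes* $\alpha$ if
$$t_\alpha\prec t_{\alpha'}\qquad\text{and}\qquad d(v_\alpha,v_{\alpha'})\le200r_{\alpha'}+600r_\alpha.$$
In that case Lemma 4.1(a) gives $r_\alpha/\varepsilon\le240r_{\alpha'}+600r_\alpha$, so
$$r_\alpha\le10^{-5}r_{\alpha'}.\tag{5.3}$$

Two distinct predecessors of the same token, with radii $r'$ and $r''$, are thus at distance at most $200(r'+r'')+\min\{r',r''\}$. It follows that they belong to different nodes and that the higher one precedes the lower one.

The *window* $W_\alpha$ consists of the nodes $m\preceq t_\alpha$ such that $\alpha$ precedes no token at or above $m$. It is a subtree containing $t_\alpha$. Put $D_\alpha=B(v_\alpha,10r_\alpha)$. Let $\eta\in(0,1)$ be a parameter to be chosen later.

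**Definition 5.6.** *A token $\alpha$ is* bad *for a leaf $\ell\in L(t_\alpha)$ if*
$$\ell\notin W_\alpha\qquad\text{and}\qquad\sum_{m\in W_\alpha,\ \ell\preceq m}h_m(D_\alpha)<\eta.$$
*Otherwise it is* good *for $\ell$.*

By (3.1), there is a $t_\alpha$-flow $\mu_\alpha$ of mass $w(t_\alpha)$ on $X(T_{t_\alpha}(v_\alpha))$. We choose it using only the history through $t_\alpha$. Let
$$G=\sum_\alpha r_\alpha\,\mu_\alpha(\{\ell:\alpha\text{ is good for }\ell\}).$$

**Lemma 5.7.** $\mathbf E G\le C\,\mathsf{OPT}/\eta$.

*Proof.* Fix all random choices. We construct vectors $\nu_\alpha\ge0$ on $X(D_\alpha)\cap L(t_\alpha)$, handling higher tokens first. Let $\Phi_\alpha$ be the sum of $\nu_\alpha$ and the vectors of all predecessors of $\alpha$. We maintain two properties for every $j\preceq t_\alpha$:

(i) $\Phi_\alpha(L(j))\le3w(j)$.

(ii) If $j\notin W_\alpha$, then $\Phi_\alpha$ restricts to a $j$-flow.

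Start with the sum of the predecessors' vectors. If there are predecessors, let $\alpha'$ be the lowest. The sum is dominated by $\Phi_{\alpha'}$, and $t_\alpha\notin W_{\alpha'}$. By (ii), the sum restricts to a $t_\alpha$-flow.

Truncate the hazards $h_m(D_\alpha)$ from the top down. This gives numbers $\tilde h_m\le h_m(D_\alpha)$ whose sum along any path from $t_\alpha$ in $W_\alpha$ is the smaller of $\eta$ and the original sum.

Visit the nodes $m\in W_\alpha$ from the top down. At $m$, the current vector restricts to an $m$-flow. Use Lemma 3.3 to add mass
$$\tilde h_m\,\mu_\alpha(L(m))/4\le\lambda_m(D_\alpha)$$
on $X(D_\alpha)\cap L(m)$, keeping the restrictions to the children feasible. Let $\nu_\alpha$ be the total added. This gives (ii), and hence (i) outside the window. For $j\in W_\alpha$, the additions at $j$ and below total at most $\eta\mu_\alpha(L(j))/4\le w(j)$, which gives (i).

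If a leaf in the support of $\mu_\alpha$ lies in $W_\alpha$, its own hazard is $1$. So every good leaf in the support has hazard sum at least $\eta$, and $\sum_\alpha r_\alpha|\nu_\alpha|\ge\eta G/4$.

Let $t_\alpha$ issue plain traces of mass $r_\alpha/10$ from terminals in $D_\alpha$, weighted by $\nu_\alpha$. The total charge is at least $\eta G/40$. A token that charges $p$ is within $11r_\alpha$ of $p$, so each node has at most one such token.

Consider the tokens above $\mathrm{own}(p)$ that charge $p$. The lowest is preceded by all the others. By (i), the downward density is at most $3w(\mathrm{own}(p))$.

If a token $\alpha$ of $t$ charges $p$, then $\bar p\in Z_t$ by Lemma 4.1(a). The terminal used is within $r_\alpha/5<\varepsilon s_t(\bar p)$ of $\bar p$. So the density is at most $\nu_\alpha(X(T_t(\bar p)))$, which is at most $3z_t(\bar p)$ by (i) and Lemma 3.2. Corollary 5.3 bounds the upward charge and completes the proof. ∎

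### 5.5. Bad tokens

Let each token issue plain traces of mass $r_\alpha/10$ from terminals in its test ball, weighted by $\mu_\alpha$. We regard this *core charge* as a measure on triples $(\alpha,\ell,p)$, each of which has $d(p,v_\alpha)\le1.1r_\alpha$. Its total mass is $P/10$. The triples for which $\alpha$ is bad for $\ell$ have mass $(P-G)/10$. As in the preceding proof, Corollary 5.3 applies, so the expected upward core charge is at most $32\,\mathsf{OPT}$.

Traces have no atoms, so we may assume that $p$ is not a vertex. Define the *progress* of a node $m$ at $p$ by
$$\pi_m(p)=1-s_m^+(p)/s_m(p).$$

Let $M\ge2$ be an integer. The *interval* of a triple consists of the nodes $m\prec t_\alpha$ on the path to $\ell$ for which the total progress at $p$ strictly between $t_\alpha$ and $m$ is at most $M$. A token $\alpha'$ is *close* to $p$ if $d(p,v_{\alpha'})\le2r_{\alpha'}$. We distinguish three types of triples.

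- *Type I:* some token at a node of the interval is close to $p$ and bad for $\ell$.
- *Type II:* $\alpha$ is bad for $\ell$, the triple is not of type I, and the progress at $p$ over its interval exceeds $M$.
- *Type III:* $\alpha$ is bad for $\ell$, and the triple is of neither type above. Its interval is then the whole path below $t_\alpha$.

**Lemma 5.8.** *The expected mass of type I is at most $2\eta(4M+2)\,\mathbf E P/10$.*

*Proof.* Condition on the history through $t_\alpha$, and fix $\ell$ and $p$. Split the path below $t_\alpha$ into *epochs*, the maximal runs of nodes on which $\varepsilon s_m(p)$ stays in one dyadic range $[y,2y)$.

Over two complete epochs, $s_m(p)$ falls by a factor of more than two, which requires progress at least $1/2$. So only the first $4M+2$ epochs can meet the interval. It suffices to show that, conditional on the choices before an epoch, the epoch contains a token that is close to $p$ and bad for $\ell$ with probability at most $2\eta$.

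For all nodes $m$ from the start of the epoch down to $\ell$, define
$$a_m=h_m(B(p,7y)),\qquad a'_m=\max\{h_m(B(u,y/2)):u\in V,\ d(u,p)\le500y\},$$
where an empty maximum is $0$. These numbers do not depend on the remaining random choices. Say that an *alarm* occurs at $m$ if $U_m<a'_m$.

An alarm at a node of the epoch makes some vertex $u$ with $d(u,p)\le500y$ a primary seed. Then $s_m^+(p)\le600y$, so the epoch ends at that node.

Suppose a node $m$ of the epoch has a token $\alpha'$ that is close to $p$ and bad for $\ell$. Its radius lies in $[0.99y,2.01y]$, so
$$T_m(v_{\alpha'})\subseteq B(p,7y)\subseteq D_{\alpha'}.$$
In particular, $U_m<a_m$. Let $j$ be the first node below $m$ on the path that is outside $W_{\alpha'}$. It has a token preceded by $\alpha'$. By (5.3), that token is within $500y$ of $p$ and has radius below $y/2$. Hence an alarm occurs at $j$.

It follows that this event $E_m$ occurs: there is no alarm before $m$, and there is an alarm at some $j\prec m$ with $\sum_{j\prec t\preceq m}a_t<\eta$. The event $E_m$ is independent of $U_m$. The probability we seek is therefore at most $\sum_ma_m\Pr[E_m]$.

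Let $j_0$ be the first alarm. If $E_m$ occurs, then one of the following holds:

- $m=j_0$ and $a_m<\eta$;
- $j_0\prec m$ and $\sum_{j_0\prec t\preceq m}a_t<\eta$.

So $\sum_ma_m\mathbf 1[E_m]\le2\eta$ in every outcome. ∎

**Lemma 5.9.** *Let $m$ be a node, and let $Q$ be a set with $\operatorname{diam}Q\le12\inf_{p\in Q}s_m(p)$. At most two tokens have triples of type II or III whose point lies in $Q$ and whose interval contains $m$.*

*Proof.* For such a triple, Lemma 4.1(a) gives $s_m(p)\le42r_\alpha$, so $\operatorname{diam}Q\le504r_\alpha$. Two such tokens, with radii $r$ and $r'$, are at distance at most $1.1(r+r')+504\min\{r,r'\}$. They therefore belong to different nodes, and the higher precedes the lower.

Suppose there are three, with triples $(\alpha_i,\ell_i,p_i)$ listed from the top down. Since $\alpha_2$ precedes $\alpha_3$, the path to $m$ leaves $W_{\alpha_2}$ above $m$. Both $\ell_1$ and $\ell_2$ lie in $L(m)$, and $\alpha_2$ is bad for $\ell_2$. So $\alpha_2$ is also bad for $\ell_1$. By (5.3),
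$$d(p_1,v_{\alpha_2})\le504r_{\alpha_3}+1.1r_{\alpha_2}\le2r_{\alpha_2}.$$
The node $t_{\alpha_2}$ lies in the interval of the first triple. That triple is thus of type I, a contradiction. ∎

Apply Lemma 5.9 with $Q=\{p\}$ and $m=\mathrm{own}(p)$. It shows that downward triples of type III have density at most $4w(\mathrm{own}(p))$. Adding the upward charge gives
$$\mathbf E[\text{mass of type III}]\le36\,\mathsf{OPT}.\tag{5.4}$$

The next lemma is the only place where the number of stages enters the analysis.

**Lemma 5.10.** *The expected mass of type II is at most $C\log k\cdot\mathsf{ALG}/(M-1)$.*

*Proof.* Let $\chi$ be the core charge of type II, and let $\chi_m$ be the part whose intervals contain $m$. Then
$$M|\chi|\le\sum_m\int\pi_m(p)\,d\chi_m.$$
An interval has at most $k$ nodes, so the terms with $\pi_m(p)\le1/k$ contribute at most $|\chi|$. It suffices to bound the remaining contribution of each node $m$ by $C\log k\cdot w(m)d(F_m)$.

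Write $s=s_m$. Scan the centers of $m$ in nonincreasing order of $s$. Select a center unless it lies within $s(v)/2$ of an already selected center $v$. The balls $B(v,s(v)/4)$ around selected centers are disjoint, and each contains at least $s(v)/4$ of the length of $F_m$. Hence
$$\sum_{v\text{ selected}}s(v)\le4d(F_m).$$

Suppose $\pi_m(p)>1/k$. After node $m$, the connected vertex nearest to $p$ is a center $v'$, and
$$s(p)-s_m^+(p)\le s(v')\le2s(p).$$
Some selected center $v$ has $d(v,v')\le s(v)/2$ and $s(v')\le s(v)\le2s(v')$. Consequently,
$$d(p,v)\le3s(p),\qquad s(v)\le4s(p),\qquad \pi_m(p)\le s(v)/s(p).$$

Group these points by $v$ and by the power of two $y$ with $s(p)\in[y,2y)$. We have $s(v)/8<y<ks(v)$, so each $v$ has $O(\log k)$ groups. Each group has diameter at most $12y$. By Lemma 5.9, its $\chi_m$-mass is at most $2\cdot2w(m)\cdot12y$. The progress on the group is at most $s(v)/y$, so the group contributes at most $48w(m)s(v)$. Summing over the groups proves the bound. ∎

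*Proof of Theorem 4.2.* Every triple whose token is bad for its leaf has one of the three types. Lemmas 5.7, 5.8, and 5.10 and inequality (5.4) give
$$\mathbf E P\le\frac{C}{\eta}\,\mathsf{OPT}+2\eta(4M+2)\,\mathbf E P+\frac{C\log k}{M-1}\,\mathsf{ALG}.$$
By Lemma 5.5, we can choose $M=\Theta(\log k)$ so that the last term is at most $(\mathsf{OPT}+\mathbf E P)/4$. Then choose $\eta=1/(8(4M+2))$, which makes the middle term $\mathbf E P/4$. All quantities are finite, so $\mathbf E P=O(\log k)\cdot\mathsf{OPT}$. Lemma 5.5 now gives the theorem. ∎

## 6. Implementation from samples

The algorithm uses the distribution only through the numbers $x_t(B)=g_t(B)/w(t)$, where $B$ is one of at most $n^2$ balls. We estimate them by simulating coins with exactly the right biases.

**Lemma 6.1 (cf. [7]).** *Let $\sigma\ge1$, and let $H:[0,1]\to[1/4,3/4]$ be such that $|H''|=O(\sigma^2)$ and $H''$ is $O(\sigma^3)$-Lipschitz. Given a coin of unknown bias $p$, one can simulate a coin of bias $H(p)$. The expected number of tosses, operations, and evaluations of $H$ and $H''$ is $O(\sigma^2)$.*

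*Proof.* Let $Y_N$ be the fraction of heads in the first $N$ tosses, and put
$$H_N(y)=H(y)-\frac{y(1-y)H''(y)}{2N},\qquad \Delta_N(y)=H_{2N}(y)-\mathbf E[H_N(Y_N)\mid Y_{2N}=y].$$
The conditional law is hypergeometric and does not depend on $p$, so $\Delta_N(y)$ can be computed in $O(N)$ operations. This law has mean $y$, variance $y(1-y)/(2N-1)$, and third absolute central moment $O(N^{-3/2})$. Taylor expansion shows that the conditional expectation equals
$$H(y)+y(1-y)H''(y)\left(\frac1{4N-2}-\frac1{2N}\right)+O(\sigma^3N^{-3/2}).$$
Hence $|\Delta_N|=O(\sigma^3N^{-3/2})$.

Let $N_i=2^iN_0$. Draw an index $i\ge0$ with probability $q_i$ proportional to $2^{-3i/2}$, and compute
$$H_{N_0}(Y_{N_0})+\Delta_{N_i}(Y_{2N_i})/q_i.$$
For a suitable $N_0=O(\sigma^2)$, this number always lies in $[0,1]$. Its expectation telescopes to $H(p)$. Output heads with this probability. The expected work is $O(\sum_iq_iN_i)=O(\sigma^2)$. ∎

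**Lemma 6.2.** *Let $t$ be an internal node in stage $i$, and put $\sigma=\sigma_{i+1}$. A coin of bias $\frac12+x_t(B)/(8\sigma)$ can be simulated in expected time $n\,2^{O(k)}\Lambda^2$.*

*Proof.* We also construct, for each node $j$, a *value coin* of bias $\frac12+f_j(B)/(8w(j))$. At a leaf this bias is known.

At an internal node $t$, sample a child $j$, and let $\kappa\le\sigma$ be its inflation factor. With probability $\kappa/\sigma$ toss the value coin of $j$, and otherwise toss a fair coin. Since $w(j)=w(t)\Pr[j\mid t]\,\kappa$, the resulting bias is $\frac12+x_t(B)/(8\sigma)$.

To obtain the value coin of $t$, extend $\varphi$ to an odd function and apply Lemma 6.1 with
$$H(p)=\tfrac12+\tfrac18\,\varphi\big(8\sigma(p-\tfrac12)\big).$$
Each level of the recursion multiplies the expected work by $O(\sigma^2)$. ∎

*Proof of Theorem 2.1.* Choose $\gamma$ uniformly from $[1/32,1/16]$ at the start. Put
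$$\xi=\frac{1}{2048\,k^2n^3\Lambda^2},\qquad N=\left\lceil\frac{\Lambda}{\xi}\ln\frac{kn^2}{\xi}\right\rceil.$$

At each internal node reached, estimate every $x_t(B)$ by repeated use of Lemma 6.2, replacing negative estimates by zero. Polynomially many repetitions ensure that all these estimates, over all stages, have error at most $\xi$, except with probability $\xi/N$.

Independently, sample $N$ leaves conditional on the node. Reset to zero the estimate of every ball containing none of their terminals. Run Figure 4.1 with the resulting estimates, and use exact values at the leaf. The proofs of termination, feasibility, and Lemma 4.1(b) are unaffected.

*Coupling.* Couple this run with the exact run by using the same $\gamma$, uniforms, and coins, and condition on the realized scenario. We have
$$x_t(B)\le\Lambda\Pr[S_\ell\cap B\ne\emptyset\mid t].\tag{6.1}$$
So the probability that any ball with $x_t(B)>\xi$ is reset is at most $\xi$. When all errors are at most $\xi$, the runs can differ only if some $x_t(B)$ is within $\xi$ of $\gamma$ or $\gamma^2$, or some $h_t(B)$ is within $2\xi$ of $U_t$. The runs therefore differ with probability $O(kn^2\xi)$.

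*Cost when the runs differ.* Let $D(\ell)$ be the largest distance from $o$ to a terminal of $\ell$, or $0$ if there is none. Put $D_t=\mathbf E[D\mid t]$, and note that $\mathbf E D\le\mathsf{OPT}$.

A stage costs at most $n\Lambda\max_vd(v,o)$, where $v$ ranges over its centers. Each center $v$ has a ball of radius at most $2\varepsilon d(v,o)$ with estimate at least $\gamma^2$. At a leaf this gives $d(v,o)\le2D$. At an internal node it gives two bounds:

- The ball was not reset, so $d(v,o)$ is at most twice the sum of $D$ over the $N$ sampled leaves.
- If the estimates were accurate before resetting, then (6.1) gives $d(v,o)\le C\Lambda D_t$.

Given $t$, the sampled leaves are independent of the estimates before resetting. The expected cost on the event that the runs differ is thus at most
$$kn\Lambda\left(C\Lambda\,kn^2\xi+2N\cdot\frac{\xi}{N}\right)\mathbf E D=O(\mathsf{OPT}).$$
With Theorem 4.2, this proves the first statement.

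*Fixed inflation.* Keep the first stage and, for each integer $j$, the last stage whose price lies in $[2^j,2^{j+1})$, if there is one. Postponing every purchase to the next kept stage at most doubles its cost. The number of kept stages is $k'\le\min\{k,\,2+\log_2\Lambda\}$, so $2^{O(k')}=\mathrm{poly}(\Lambda)$. One oracle call for the shortened process takes at most $k$ original calls. Applying the first statement to that process proves the second. ∎

## 7. Conclusion

For rooted Steiner tree with inflation uniform across edges, the loss in the number of stages can be reduced from linear to logarithmic, with polynomially many samples in the total inflation. The algorithm's network is connected to the root at every stage. Requiring this of a policy therefore costs at most a factor $O(\log k)$.

We do not obtain a constant factor. The logarithm comes from Lemma 5.10, where a long chain of short purchases is counted at $O(\log k)$ distance scales. We do not know whether polynomially many samples suffice for a constant factor, or whether our guarantee extends to Steiner forest.
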